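# FINITE STATE MULTI-ARMED BANDIT PROBLEMS: RECOVERING A PROJECT FROM ITS GITTINS INDICES

Claude

*Autonomous unpublished manuscript*

We ask whether the Laurent expansions of the Gittins indices around discount factor 1 determine the rewards and transition probabilities of a project. For almost every project with $n$ states, $n^2$ of the coefficients leave at most $M_n=\prod_{j=0}^{n-2}\binom{2j}{j}$ possibilities, and we construct all of them. The bound is attained on an open set, by projects whose indices coincide at every discount factor. We also determine, for almost every project, which of the possibilities remain when the indices are known at all discount factors.

**1. Introduction.** By the theorem of Gittins and Jones (1974), a project affects the optimal decisions in a multi-armed bandit problem only through the indices of its states. Katehakis and Rothblum (1996) expanded the indices of a finite state project as Laurent series in the interest rate and obtained sensitive-discount optimal policies from the coefficients. Here we study the inverse problem, in which the expansions are given and both the rewards and the transition probabilities are unknown. An index is the retirement payment at which the manager of a project is indifferent about continuing. So we are asking how much such indifference points reveal about the project.

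Rank the $n$ states by their indices at small interest rates. At such rates the normalized index of the $k$th state is a rational function with $2k-1$ parameters. These numbers add up to $n^2$, which is also the number of parameters of a project. One might therefore expect the indices to determine the project. They do not. With rewards $(2,1,0)$, the transition matrices

$$\frac1{10}\begin{pmatrix}3&3&4\\3&3&4\\4&2&4\end{pmatrix}\quad\text{and}\quad\frac1{10}\begin{pmatrix}3&2&5\\3&4&3\\3&4&3\end{pmatrix}\tag{1.1}$$

both give the normalized indices $2$, $1+0.3\alpha$ and $\alpha-0.06\alpha^2$ at every discount factor $\alpha$.

We show that, outside a null set of projects, all such ambiguity has one source. The difference between the indices of the $k$th and $(k+1)$st states has $2k-1$ complex zeros as a function of $1/\alpha$. Of these, $k$ are the eigenvalues of the transition matrix restricted to the best $k$ states. The expansions do not say which zeros are the eigenvalues. Once this is decided for each $k$, the project is found by solving linear equations. Nonnegativity of the probabilities leaves at most

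$$M_n\equiv\prod_{k=1}^{n-1}\binom{2k-2}{k-1}\tag{1.2}$$

projects, and this bound is attained on an open set. For $n=2,\dots,6$ it equals $1,2,12,240,16800$. On another open set the project is unique.

Larger interest rates give further information only when the ranking changes. We prove that a state which changes rank settles the two choices of zeros adjacent to it, and that there are no other constraints. In particular, almost every project in which no two consecutive states keep their ranks is determined by its indices.

The closest earlier work we know is that of Hobson and Klimmek (2011) and Klimmek (2014), who constructed one-dimensional diffusions from the values of a parametric family of stopping problems at a fixed interest rate. The second of these papers uses an extension of the Gittins index to parametrize the solutions. For Markov decision chains, Lehrer, Solan and Solan (2016) characterized the functions of the discount factor that occur as optimal values. Batra (2026) and Letcher et al. (2026) studied the identification of transition probabilities from optimal actions and from action values, respectively, as a known reward function varies. In our problem there is a single, unknown reward function, and the interest rate varies.

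Our method builds a matrix one row and column at a time, using observability and controllability. This device comes from work on matrices whose leading submatrices have prescribed eigenvalues; see Parlett and Strang (2008) and Shomron and Parlett [(2009), Section 1.6]. There the eigenvalues are given, whereas here they have to be found. Ambiguity caused by a choice among zeros is also familiar from phase retrieval; see Beinert and Plonka (2015).

Section 2 collects facts about Gittins indices, and Section 3 factors their differences. The projects with prescribed expansions are constructed in Section 4 and counted in Section 5. Indices at all interest rates are treated in Section 6.

**2. Preliminaries on Gittins indices.** Let $n\ge2$, $[k]\equiv\{1,\dots,k\}$ and $S\equiv[n]$, and let $\mathbf 1$ denote a column of ones. An *array* is a pair $(P,r)$, where $r\in R^n$ and $P=(p_{xy})$ is a real $n\times n$ matrix with $P\mathbf 1=\mathbf 1$. A *project* is an array with $P\ge0$. The entries of $r$ and of the first $n-1$ columns of $P$ identify the set of arrays with $R^{n^2}$, and the terms "open" and "almost every" refer to this space. Quantities that belong to a second array $(P',r')$ carry primes.

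Let $\{Y^t\}$ be the Markov chain of a project. For $0<\alpha<1$, the *Gittins index* of state $x$ is

$$m(x,\alpha)\equiv\sup_{\tau}\frac{\mathrm E\big[\sum_{t=0}^{\tau-1}\alpha^t r_{Y^t}\mid Y^0=x\big]}{1-\mathrm E[\alpha^\tau\mid Y^0=x]},\tag{2.1}$$

where $\tau$ ranges over stopping times with $1\le\tau\le\infty$. We use the interest rate $\rho\equiv(1-\alpha)/\alpha$, the variable $z\equiv1/\alpha=1+\rho$ and the *normalized index* $\nu_x(z)\equiv(1-\alpha)m(x,\alpha)$.

Three known facts are needed. First, suppose $\{y:\nu_y(z)>\nu_x(z)\}\subseteq C\subseteq\{y:\nu_y(z)\ge\nu_x(z)\}$. Then the supremum in (2.1) is attained by the first time $t\ge1$ with $Y^t\notin C$; see Gittins, Glazebrook and Weber [(2011), Chapter 2]. Second, by Katehakis and Veinott [(1987), Proposition 2], $m(x,\alpha)=V_x$, where $V$ is the unique solution of the restart equations

$$V_y=\max\{r_y+\alpha(PV)_y,\ r_x+\alpha(PV)_x\}\quad\text{for each }y\in S.\tag{2.2}$$

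Third, by Katehakis and Rothblum [(1996), Theorem 4.1], for all sufficiently small $\rho>0$ there are expansions

$$m(x,\alpha)=\sum_{j=-1}^\infty\rho^j m^{(j)}(x)\quad\text{for each }x\in S.\tag{2.3}$$

Two projects on $S$ are *sensitively equivalent* if their expansions (2.3) agree for each state. They are *completely equivalent* if their indices agree for each state and each $0<\alpha<1$. A project is *ranked* if $\nu_1\ge\dots\ge\nu_n$ for all sufficiently small $\rho>0$. By (2.3), every project is ranked after its states are renumbered.

Consider an array and a set $C\subseteq S$. Let $P_C$ be the corresponding principal submatrix and let $\chi_C(z)\equiv\det(zI-P_C)$, with $\chi_\emptyset\equiv1$. For $x\in C$, let $N_{C,x}$ and $D_{C,x}$ be the determinants obtained when column $x$ of $zI-P_C$ is replaced by $r$ and by $\mathbf 1$, respectively. (Vectors are restricted to the relevant coordinates without comment.) Put $f_{C,x}\equiv N_{C,x}/D_{C,x}$. The polynomial $D_{C,x}$ is monic of degree $|C|-1$, the degree of $N_{C,x}$ is at most $|C|-1$ and $f_{C,x}(\infty)=r_x$. When $C=[k]$ and $x=k$, we write $P_k,\chi_k,N_k,D_k$ and $f_k$.

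For a project and $z>1$ we have $\chi_C(z)>0$. With $\tau$ as the exit time from $C$, Cramer's rule gives

$$\frac{N_{C,x}}{\chi_C}=\alpha\,\mathrm E\Big[\sum_{t<\tau}\alpha^tr_{Y^t}\,\Big|\,Y^0=x\Big],\qquad\frac{D_{C,x}}{\chi_C}=\alpha\,\mathrm E\Big[\sum_{t<\tau}\alpha^t\,\Big|\,Y^0=x\Big].$$

Hence $D_{C,x}(z)>0$ and $\nu_x=\max_{C\ni x}f_{C,x}$. In particular, $\nu_x$ is continuous.

The next statement underlies the algorithms of Varaiya, Walrand and Buyukkoc (1985) and Bertsimas and Niño-Mora (1996). We include a short proof.

PROPOSITION 2.1 (Verifying a ranking). *For a project and a fixed $z>1$, we have $\nu_1\ge\dots\ge\nu_n$ if and only if $f_1\ge\dots\ge f_n$. In that case $\nu_k=f_k$ for each $k$.*

PROOF. If $\nu_1\ge\dots\ge\nu_n$, the first fact above with $C=[k]$ gives $\nu_k=f_k$.

Conversely, suppose $f_1\ge\dots\ge f_n$. Let $g^k(\lambda)\equiv(I-\alpha P_k)^{-1}(r-\lambda\mathbf 1)$, extended by zeros to $S$. This vector is nonincreasing in $\lambda$. The $k$th coordinate of $u^k\equiv g^k(f_k)$ is zero. So $u^1=0$, and for $k\ge2$,

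$$u^k=g^{k-1}(f_k)\ge g^{k-1}(f_{k-1})=u^{k-1}.$$

For $j\le k$ we have $r_j-f_k+\alpha(Pu^k)_j=u^k_j\ge0$, with value zero when $j=k$. For $j>k$,

$$r_j-f_k+\alpha(Pu^k)_j\le r_j-f_j+\alpha(Pu^j)_j=0.$$

Thus $V\equiv u^k+(1-\alpha)^{-1}f_k\mathbf 1$ solves (2.2) with $x=k$, and $\nu_k=f_k$. □

An array is *nondegenerate* if $N_k$ and $D_k$ are relatively prime for each $k$. A *companion* of an array is an array with the same $N_k$ and $D_k$ for each $k$. Companions have the same rewards, since $r_k=f_k(\infty)$.

PROPOSITION 2.2 (Reduction to $n^2$ coefficients). *Let $(P,r)$ be a ranked nondegenerate project and let $(P',r')$ be any project on $S$. The following are equivalent:*

(a) *for each $k$, the two projects have the same coefficients $m^{(-1)}(k),\dots,m^{(2k-3)}(k)$;*

(b) *the two projects are sensitively equivalent;*

(c) *the two projects are companions.*

PROOF. Proposition 2.1 shows that (c) implies (b), and (b) trivially implies (a).

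Assume (a). Rank the states of $(P',r')$, and let $\pi(k)$ be the position of state $k$. For small $\rho$ we then have $\nu'_k=N/D$, where $D$ is monic of degree $\pi(k)-1$ and $\deg N\le\pi(k)-1$. Suppose $\pi(k)\le k$. The polynomial $ND_k-N_kD$ has degree at most $2k-2$. For small $\rho$ it equals $DD_k(\nu_k'-\nu_k)$, which is $O(\rho^{2k-1})$ by (a). So it vanishes identically. By nondegeneracy $D_k$ divides $D$, and hence $\pi(k)=k$, $D=D_k$ and $N=N_k$. It follows that $\pi(k)\ge k$ for every $k$. Therefore $\pi$ is the identity, and (c) holds. □

Some hypothesis such as nondegeneracy is needed in what follows. If all rewards are equal, for example, the indices say nothing about $P$.

**3. Factoring the differences of indices.** For distinct states $x,y\notin C$ we abbreviate $C\cup\{x\}$ to $Cx$ and $C\cup\{x,y\}$ to $Cxy$.

PROPOSITION 3.1 (Factorization). *For an array, a set $C$ and distinct states $x,y\notin C$, there is a polynomial $\psi$ such that*

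$$\begin{aligned}
N_{Cx,x}D_{Cxy,y}-N_{Cxy,y}D_{Cx,x}&=\chi_{Cx}\,\psi,\\
N_{Cxy,x}D_{Cy,y}-N_{Cy,y}D_{Cxy,x}&=\chi_{Cy}\,\psi,\\
N_{Cx,x}D_{Cy,y}-N_{Cy,y}D_{Cx,x}&=\chi_{C}\,\psi,\\
N_{Cxy,x}D_{Cxy,y}-N_{Cxy,y}D_{Cxy,x}&=\chi_{Cxy}\,\psi.
\end{aligned}\tag{3.1}$$

PROOF. List $x$ and $y$ last, and write $zI-P_{Cxy}=(X,c_x,c_y)$, where $c_x$ and $c_y$ are single columns. Put $\langle v,w\rangle\equiv\det(X,v,w)$ and $\psi\equiv\langle r,\mathbf 1\rangle$. For fixed $z$, this alternating form is either zero or a determinant on the two-dimensional quotient by the columns of $X$. It therefore satisfies the Plücker identity

$$\langle r,w\rangle\langle v,\mathbf 1\rangle-\langle v,r\rangle\langle\mathbf 1,w\rangle=\langle v,w\rangle\langle r,\mathbf 1\rangle.$$

Let $e_x,e_y$ be the unit vectors. The choices $(v,w)=(c_x,e_y)$, $(e_x,c_y)$, $(e_x,e_y)$ and $(c_x,c_y)$ give the four lines of (3.1). □

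Let $\psi_k$ denote this polynomial when $C=[k-1]$, $x=k$ and $y=k+1$. The first line of (3.1) becomes

$$W_k\equiv N_kD_{k+1}-N_{k+1}D_k=\chi_k\psi_k\quad\text{for }k=1,\dots,n-1.\tag{3.2}$$

We have $f_k-f_{k+1}=W_k/(D_kD_{k+1})$ and $\deg W_k\le2k-1$. For a nondegenerate array $W_k\ne0$, because $f_k$ and $f_{k+1}$ have different denominators in lowest terms.

We next express these polynomials through the matrix of the problem with restart in state $k$. Define row vectors $a_k,d_k$, a matrix $A_k$ and a column vector $b_k$ by

$$a_k\equiv(p_{kj})_{j<k},\quad d_k\equiv(p_{kj}-p_{k+1,j})_{j<k},\quad A_k\equiv(p_{ij}-p_{kj})_{i,j<k},\quad b_k\equiv(r_i-r_k)_{i<k}.$$

For $v\in R^k$ let $\Delta v\equiv(v_i-v_k)_{i<k}$, and let $L_k(v)$ be the determinant of $zI-P_k$ with its last column replaced by $v$. Subtracting row $k$ from the other rows gives

$$L_k(v)=v_k\det(zI-A_k)+a_k\operatorname{adj}(zI-A_k)\Delta v.\tag{3.3}$$

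For $k=1$, the determinant on the right is 1 and the second term is absent. In particular,

$$D_k=\det(zI-A_k),\qquad N_k=r_kD_k+a_k\operatorname{adj}(zI-A_k)b_k.\tag{3.4}$$

Let $\sigma\equiv P_k\mathbf 1$. The columns of $zI-P_k$ add up to $z\mathbf 1-\sigma$, so

$$zD_k-\chi_k=L_k(\sigma)=\sigma_kD_k+a_k\operatorname{adj}(zI-A_k)\Delta\sigma.\tag{3.5}$$

Finally, subtract row $k$ from the other rows of the determinant $\psi_k$ and expand along its last column. This gives

$$\psi_k=-\det\begin{pmatrix}zI-A_k&b_k\\ d_k&r_{k+1}-r_k\end{pmatrix}=(r_k-r_{k+1})D_k+d_k\operatorname{adj}(zI-A_k)b_k.\tag{3.6}$$

To solve (3.5) and (3.6) we use the standard fact that a linear system whose transfer function has no cancellation is observable and controllable.

LEMMA 3.2. *Let $A$ be a real $l\times l$ matrix, $a$ a row vector and $b$ a column vector. Suppose $D\equiv\det(zI-A)$ and $a\operatorname{adj}(zI-A)b$ are relatively prime. Then $D$ and the entries of $a\operatorname{adj}(zI-A)$ form a basis of the polynomials of degree at most $l$. So do $D$ and the entries of $\operatorname{adj}(zI-A)b$.*

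PROOF. The entries have degree less than $l$, so it suffices to show that they are independent. Suppose $a\operatorname{adj}(zI-A)w$ vanishes identically for some $w\ne0$. Expanding $(zI-A)^{-1}$ at infinity gives $aA^jw=0$ for all $j\ge0$. The span of the vectors $A^jw$ then contains a complex eigenvector $v$ of $A$ with $av=0$. At the corresponding eigenvalue, both $D$ and

$$a\operatorname{adj}(zI-A)b=\det\begin{pmatrix}zI-A&b\\-a&0\end{pmatrix}$$

vanish, a contradiction. The second assertion follows by transposition. □

**4. Projects with prescribed Laurent expansions.** The $k$th *section* of an array consists of $r_1,\dots,r_k$ and the numbers $p_{ij}$ with $i\le k$ and $j<k$. It determines $N_j,D_j$ for $j\le k$ and $\chi_j,\psi_j$ for $j<k$. The $n$th section determines the array. Put

$$t_k\equiv\operatorname{tr}A_{k+1}=\sum_{j\le k}(p_{jj}-p_{k+1,j}),\tag{4.1}$$

so that $D_{k+1}=z^k-t_kz^{k-1}+\cdots$.

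LEMMA 4.1 (Extending a section). *Let $k<n$ and consider a $k$th section in which $N_k$ and $D_k$ are relatively prime.*

(a) *Let $\chi$ be a real monic polynomial of degree $k$, let $\psi$ be a real polynomial of degree at most $k-1$ and let $t\in R$. Exactly one extension to a $(k+1)$st section has $(\chi_k,\psi_k,t_k)=(\chi,\psi,t)$. It depends continuously on the given section and on $(\chi,\psi,t)$.*

(b) *If two $(k+1)$st sections have these polynomials $N_k,D_k$ and satisfy $\chi'_k\psi'_k=\chi_k\psi_k$, then*

$$(N'_{k+1},D'_{k+1})=(N_{k+1},D_{k+1})-(t'_k-t_k)(N_k,D_k).\tag{4.2}$$

PROOF. By (3.4), Lemma 3.2 applies to $(A_k,a_k,b_k)$. The polynomial $zD_k-\chi$ has degree at most $k-1$. So (3.5) is a nonsingular linear system for $(\sigma_k,\Delta\sigma)$, and its solution determines $p_{1k},\dots,p_{kk}$. Likewise, (3.6) is a nonsingular linear system for $(r_k-r_{k+1},d_k)$, and its solution determines $r_{k+1}$ and $p_{k+1,j}$ for $j<k$. Then (4.1) determines $p_{k+1,k}$. This proves (a).

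For (b), equation (3.2) gives

$$N_k(D'_{k+1}-D_{k+1})=(N'_{k+1}-N_{k+1})D_k.$$

Hence $D_k$ divides $D'_{k+1}-D_{k+1}$. This difference has degree at most $k-1$, and its coefficient of $z^{k-1}$ is $t_k-t'_k$. So it equals $(t_k-t_k')D_k$, and (4.2) follows. □

THEOREM 4.2 (Constructing all equivalent projects). *Let $(P,r)$ be a nondegenerate array. The map*

$$(P',r')\mapsto(\chi'_1,\dots,\chi'_{n-1})$$

*is a bijection from its companions onto the sequences whose $k$th term is a real monic divisor of $W_k$ of degree $k$. If $(P,r)$ is a ranked project, the projects sensitively equivalent to it are exactly the companions with $P'\ge0$.*

PROOF. A companion has $r_1'=r_1$, $t_k'=t_k$ and $\chi_k'\psi_k'=W_k$. So each $\chi_k'$ divides $W_k$, and by Lemma 4.1(a) these divisors determine the companion.

Conversely, let divisors $\chi'_k$ be given. Start with $r_1'=r_1$, and extend successively with the data $(\chi_k',W_k/\chi_k',t_k)$. By (4.2), each step gives $N'_{k+1}=N_{k+1}$ and $D'_{k+1}=D_{k+1}$. These are relatively prime, so the next step is possible, and the result is a companion. The last assertion follows from Proposition 2.2. □

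The construction uses only the polynomials $N_k$ and $D_k$, which are read from the indices. Apart from factoring the $W_k$, it requires only the solution of linear systems.

For the projects in (1.1), formula (3.4) gives $f_1=2$, $f_2=(z+0.3)/z$ and $f_3=(z-0.06)/z^2$. By Proposition 2.1 these are the normalized indices for all $z>1$. Here $W_2=z(z-0.1)(z-0.6)$, and the two matrices correspond to the divisors $z(z-0.6)$ and $(z-0.1)(z-0.6)$. The third divisor gives $p'_{22}=-0.2$, so there is no third project.

**5. The number of equivalent projects.** Theorem 4.2 allows as many as $\binom{2k-1}{k}$ divisors at step $k$. We now determine how many can lead to nonnegative matrices. Call an array *regular* if it is nondegenerate and $W_{k-1}$ and $W_k$ are relatively prime for $2\le k\le n-1$. For a ranked project, regularity can be checked from the expansions alone.

THEOREM 5.1 (Bounding the number of equivalent projects). *A ranked regular project is sensitively equivalent to at most $M_n$ projects, itself included.*

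PROOF. Consider the equivalent projects with given $\chi'_1,\dots,\chi'_{k-1}$, and assume there is at least one. By Theorem 4.2, it suffices to show that among them

$$\chi_k'\text{ takes at most }\binom{2k-2}{k-1}\text{ values.}\tag{5.1}$$

This is clear for $k=1$, as $W_1\neq0$ and $\deg W_1\le1$.

Let $k\ge2$. The spectral radius $\mu$ of $P'_{k-1}$ is determined by $\chi'_{k-1}$, and by the Perron–Frobenius theorem it is a zero of that polynomial. So $W_{k-1}(\mu)=0$, and regularity gives $W_k(\mu)\ne0$. With $c\equiv(p'_{ik})_{i<k}$, we have for $z>\mu$

$$\frac{\chi'_k(z)}{\chi'_{k-1}(z)}=z-p'_{kk}-\sum_{i=0}^\infty z^{-i-1}a_k'(P'_{k-1})^ic.$$

The right side has derivative at least 1. Hence $\chi_k'$ has at most one zero in $(\mu,\infty)$, counting multiplicity. The spectral radius of $P_k'$ is a zero of $\chi_k'$ and is at least $\mu$. It differs from $\mu$ because $\chi_k'$ divides $W_k$. So $\chi_k'$ has exactly one zero in $(\mu,\infty)$.

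Suppose $W_k$ has $j$ zeros in $(\mu,\infty)$, counting multiplicity. It has at most $2k-1-j$ other complex zeros. Thus $1\le j\le k$, and $\chi'_k$ takes at most $\beta_j\equiv j\binom{2k-1-j}{k-1}$ values. For $1\le j<k$,

$$\frac{\beta_{j+1}}{\beta_j}=\frac{j+1}{j}\cdot\frac{k-j}{2k-1-j}\le2\cdot\frac12=1.$$

Hence $\beta_j\le\beta_1$, which is (5.1). □

Regularity cannot be weakened to nondegeneracy here. With rewards $(2,1,0)$, the three matrices

$$\frac1{10}\begin{pmatrix}2&1&7\\1&2&7\\2&3&5\end{pmatrix},\qquad\frac1{10}\begin{pmatrix}2&0&8\\1&1&8\\3&1&6\end{pmatrix},\qquad\frac1{10}\begin{pmatrix}2&0&8\\1&3&6\\1&5&4\end{pmatrix}$$

give ranked nondegenerate companions, although $M_3=2$. They have $W_1=z-0.2$ and $W_2=(z-0.1)(z-0.2)(z-0.3)$.

To attain the bound we use projects whose transition probabilities are all close to $1/n$. In these projects $W_k$ has a zero at $k/n$ and $2k-2$ small zeros, and the small zeros can be divided equally between $\chi_k$ and $\psi_k$ in every possible way.

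THEOREM 5.2 (Attaining the bound). *For each $n\ge2$ there is a nonempty open set of ranked regular projects, each of which is completely equivalent to exactly $M_n$ projects.*

PROOF. Fix distinct real numbers $\zeta_{kj}$ for $1\le k\le n-1$ and $1\le j\le2k-2$. A *selection* chooses, for each $k$, a set $J_k\subseteq[2k-2]$ with $k-1$ elements. There are $M_n$ selections. Given one, put

$$q_k(s)\equiv\prod_{j\in J_k}(s-\zeta_{kj}),\qquad\bar q_k(s)\equiv\prod_{j\in[2k-2]\setminus J_k}(s-\zeta_{kj}).$$

For small $\varepsilon>0$ we shall start with $r_1=0$ and apply Lemma 4.1(a) repeatedly with

$$\chi_k(z)=\Big(z-\frac kn\Big)\varepsilon^{k-1}q_k(z/\varepsilon),\qquad\psi_k(z)=\varepsilon^{k-1}\bar q_k(z/\varepsilon),\qquad t_k=\varepsilon\theta_k.\tag{5.2}$$

The constants $\theta_k$ will depend neither on $\varepsilon$ nor on the selection. The product $\chi_k\psi_k$ is the same for all selections. By (4.2), so are $N_k$ and $D_k$, for as long as the construction continues. Comparing leading coefficients in (3.6) gives $r_{k+1}=r_k-1$, so $b_k$ does not depend on $\varepsilon$.

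Define

$$\hat N_k(s)\equiv\varepsilon^{2-k}N_k(\varepsilon s),\quad\hat D_k(s)\equiv\varepsilon^{1-k}D_k(\varepsilon s),\quad H_k(s)\equiv\operatorname{adj}(sI-A_k/\varepsilon).$$

By (3.4),

$$\hat D_k=\det(sI-A_k/\varepsilon),\qquad\hat N_k=\varepsilon r_k\hat D_k+a_kH_kb_k.\tag{5.3}$$

We show by induction on $k$ that $\theta_1,\dots,\theta_{k-1}$ can be chosen so that, for every selection, the $k$th section exists for small $\varepsilon$ and has the following properties as $\varepsilon\to0$:

(i) $p_{ij}\to1/n$, and $(p_{ij}-p_{lj})/\varepsilon$ converges, for all $i,l\le k$ and $j<k$;

(ii) $\hat N_k$ and $\hat D_k$ converge to relatively prime polynomials $N_k^*$ and $D_k^*$.

By (5.3), property (i) already implies the convergence in (ii), with

$$D^*_k=\det(sI-A^*),\qquad N_k^*=a^*\operatorname{adj}(sI-A^*)b_k,$$

where $A^*\equiv\lim A_k/\varepsilon$ and $a^*\equiv\lim a_k$. For $k=1$, (i) is empty and (ii) holds with $N_1^*=0$ and $D_1^*=1$.

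Assume (i) and (ii) for some $k<n$, and let $\theta_k$ be arbitrary for the moment. Since $\hat D_k$ is monic of fixed degree, (ii) shows that $N_k$ and $D_k$ are relatively prime for small $\varepsilon$. So the extension exists. With $z=\varepsilon s$, equations (3.5) and (3.6) read

$$\begin{aligned}
\sigma_k\hat D_k+a_kH_k(\Delta\sigma/\varepsilon)&=\frac kn\,q_k+\varepsilon s(\hat D_k-q_k),\\
(r_k-r_{k+1})\hat D_k+(d_k/\varepsilon)H_kb_k&=\bar q_k.
\end{aligned}\tag{5.4}$$

These are linear systems for $(\sigma_k,\Delta\sigma/\varepsilon)$ and $(r_k-r_{k+1},d_k/\varepsilon)$. Their coefficients and right sides converge. The limiting systems are nonsingular, by Lemma 3.2 applied to $(A^*,a^*,b_k)$. Hence the solutions converge, and the coefficient of $s^{k-1}$ shows that $\sigma_k\to k/n$.

Since $p_{ik}=\sigma_i-\sum_{j<k}p_{ij}$, property (i) extends to the entries $p_{1k},\dots,p_{kk}$. The convergence of $d_k/\varepsilon$ extends it to $p_{k+1,j}$ for $j<k$. Then (4.1) and $t_k=\varepsilon\theta_k$ show that $(p_{kk}-p_{k+1,k})/\varepsilon$ converges. This proves (i) for $k+1$.

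It remains to choose $\theta_k$. Passing to the limit in (3.2) gives

$$N_k^*D_{k+1}^*-N_{k+1}^*D_k^*=-\frac kn\,q_k\bar q_k.$$

So any common zero of $N^*_{k+1}$ and $D^*_{k+1}$ is one of the $\zeta_{kj}$. By (4.2), increasing $\theta_k$ by $h$ subtracts $h(N_k^*,D_k^*)$ from $(N^*_{k+1},D^*_{k+1})$. The pair $(N_k^*,D_k^*)$ vanishes nowhere. Hence each $\zeta_{kj}$ is a common zero for at most one value of $\theta_k$, and that value does not depend on the selection. Any other choice of $\theta_k$ gives (ii) for $k+1$ and completes the induction.

Now fix a sufficiently small $\varepsilon$. We have $M_n$ nondegenerate arrays that are companions of each other. They are distinct, since their sequences $(\chi_k)$ differ. By (i) and $P\mathbf 1=\mathbf 1$, all their transition probabilities are close to $1/n$, so they are projects with positive matrices. The polynomial $W_k$ is monic, with the $2k-1$ simple real zeros $k/n$ and $\varepsilon\zeta_{kj}$. These zeros are less than 1 and differ for different $k$. So the projects are regular, and $f_1>\dots>f_n$ for all $z>1$. By Proposition 2.1 they are ranked and completely equivalent.

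Finally, perturb one of these projects slightly. It remains regular, and each $W_k$ keeps a positive leading coefficient and $2k-1$ simple real zeros below 1. These zeros move continuously. By Theorem 4.2 and the continuity in Lemma 4.1(a), the perturbed project has $M_n$ distinct companions with positive matrices. They are completely equivalent to it, as before, and by Theorem 5.1 there are no others. □

COROLLARY 5.3. *Almost every project is sensitively equivalent to at most $M_n$ projects. No smaller number has this property, even if sensitive equivalence is replaced by complete equivalence.*

PROOF. Consider the resultants of the pairs $(N_k,D_k)$ and $(W_{k-1},W_k)$, formed with degree $k-1$ for $N_k,D_k$ and degree $2k-1$ for $W_k$. They are polynomials on $R^{n^2}$, and they are nonzero at the projects constructed in Theorem 5.2. So almost every array is regular under each of the $n!$ numberings of its states. Now apply Theorems 5.1 and 5.2. □

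The number $n^2$ in Proposition 2.2 is also the least possible. On the open set of Theorem 5.2, the Laurent coefficients are smooth functions of $n^2$ parameters. By the rank theorem, any smaller collection of them is constant along some curve in that set.

At the other extreme, the expansions may determine the project.

THEOREM 5.4 (Sufficient conditions for uniqueness). *Let $(P,r)$ be a ranked nondegenerate project.*

(a) *If no $\psi_k$ has a zero with $|z|\le1$, then no other project is sensitively equivalent to $(P,r)$. For each $n$, the projects that satisfy these hypotheses include a nonempty open set.*

(b) *If $(P,r)$ has rational entries and $\chi_1,\dots,\chi_{n-1}$ are irreducible over the rationals, then no other project with rational entries is sensitively equivalent to it.*

PROOF. For an equivalent project, $\chi_k'$ divides $\chi_k\psi_k$. By Theorem 4.2 it suffices to show that $\chi_k'=\chi_k$. In (a), the zeros of $\chi_k'$ lie in the closed unit disk, so $\chi_k'$ is prime to $\psi_k$ and equals $\chi_k$. In (b), a rational $\chi_k'\ne\chi_k$ would be prime to $\chi_k$. It would then divide the nonzero polynomial $\psi_k$, whose degree is smaller.

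For the open set, take $p_{1n}=1$, $p_{k,k-1}=1$ for $k\ge2$ and $r=(1,0,\dots,0)$. Then $N_k=1$ and $D_k=1+z+\dots+z^{k-1}$, and for $k<n$ we have $\chi_k=z^k$ and $\psi_k=1$. Every sufficiently close project is nondegenerate, has $\psi_k(1)>0$ and has no zero of $\psi_k$ in the closed unit disk. It is ranked, by (3.2) and Proposition 2.1. □

**6. Projects with prescribed indices at all interest rates.** In the projects of Theorem 5.2 the ranking does not depend on the interest rate. We now determine what is learned when it does. Call state $k$ of a ranked project *steady* if

$$\nu_i(z)\ge\nu_k(z)\text{ for all }i<k\quad\text{and}\quad\nu_k(z)\ge\nu_j(z)\text{ for all }j>k$$

at every $z>1$. Let $K$ be the set of $k\in[n-1]$ such that both $k$ and $k+1$ are steady.

LEMMA 6.1. *Almost every project has the following properties:*

(a) *its rewards are distinct, and it is regular under every numbering of its states;*

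(b) *$\chi_{Cx}$ and $\chi_{Cy}$ are relatively prime for each set $C$ and distinct $x,y\notin C$;*

(c) *there is no $z>1$ at which three states have the same index.*

PROOF. Property (a) follows from the proof of Corollary 5.3. For (b), one array with nonzero resultant suffices for each $C,x,y$. Let $Cx$ be a single cycle and let all other states move to $x$. Then $\chi_{Cx}=z^{|C|+1}-1$ and $\chi_{Cy}=z^{|C|+1}$.

For (c), fix $P$. Under any numbering, the vector $(f_1(z),\dots,f_n(z))$ equals $F(z)r$, where $F(z)$ is smooth in $z>1$ and triangular with positive diagonal entries $\chi_{k-1}/D_k$. Suppose three indices coincide at $z$, and use a numbering that sorts the indices there. By Proposition 2.1, $r=F(z)^{-1}v$ with $v$ in one of finitely many subspaces of dimension $n-2$. So the exceptional vectors $r$ lie in finitely many smooth images of $(1,\infty)\times R^{n-2}$, which are null sets in $R^n$. Fubini's theorem completes the proof. □

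THEOREM 6.2 (Characterizing complete equivalence). *Let $(P,r)$ be a ranked project with the properties in Lemma 6.1. A project $(P',r')$ is completely equivalent to it if and only if it is a companion and*

$$\chi_k'=\chi_k\quad\text{for each }k\in[n-1]\setminus K.\tag{6.1}$$

*There are at most $\prod_{k\in K}\binom{2k-2}{k-1}$ such projects. In particular, if no two consecutive states among $2,\dots,n$ are both steady, the Gittins indices determine the project.*

PROOF. For $x\ne y$, the rational functions $f_{B,x}$ and $f_{C,y}$ differ, because their values at infinity are $r_x$ and $r_y$. So ties between indices occur at only finitely many $z>1$. Between these points the order of the states is strict and constant. By continuity and Lemma 6.1(c), the order changes at a tie only by transposing disjoint pairs of adjacent states.

*Necessity.* A completely equivalent project is a companion, by Proposition 2.2. It remains to show that $\chi'_{k-1}=\chi_{k-1}$ and $\chi_k'=\chi_k$ whenever $k$ is not steady.

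Increase $z$ from 1 to the first point at which $k$ takes part in a transposition. Until then, the set of states above $k$ is $[k-1]$. Let $x,y$ be the transposed pair containing $k$, with $x$ above $y$ just before that point, and let $C$ be the set of states above both. By Proposition 2.1,

$$(\nu_x,\nu_y)=(f_{Cx,x},f_{Cxy,y})\ \text{ just before,}\qquad(\nu_x,\nu_y)=(f_{Cxy,x},f_{Cy,y})\ \text{ just after.}$$

The same holds for $(P',r')$, so the two projects share these four rational functions. By Lemma 6.1(a) the four fractions are in lowest terms, so the projects also share their numerators and denominators. Thus the left sides of (3.1) agree, and

$$\chi'_B\psi'=\chi_B\psi\quad\text{for }B=C,\ Cx,\ Cy,\ Cxy.\tag{6.2}$$

Here $\psi\ne0$, since by (3.6) its coefficient of $z^{|C|}$ is $r_x-r_y$. Hence $\chi'_{Cx}\chi_{Cy}=\chi_{Cx}\chi'_{Cy}$, and Lemma 6.1(b) gives $\chi'_{Cx}=\chi_{Cx}$. Then $\psi'=\psi$, and $\chi'_B=\chi_B$ for all four sets in (6.2). Both $[k-1]$ and $[k]$ are among these sets, whether $k=x$ or $k=y$.

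*Sufficiency.* Let the project $(P',r)$ be a companion that satisfies (6.1). Fix a point $z>1$ without ties. For a state $x$, let $C$ consist of $x$ and the states above it at that point in the project $(P,r)$. We show that

$$f'_{C,x}=f_{C,x}.\tag{6.3}$$

Proposition 2.1, applied with the states sorted at $z$, then shows that the two projects have the same indices at $z$. Continuity extends this to the points with ties.

If $x$ is steady, then $C=[x]$ and (6.3) holds because the projects are companions. Otherwise, let $\{i+1,\dots,j\}$ be the maximal run of consecutive nonsteady states that contains $x$. State 1 has the largest reward and is therefore steady, so $i\ge1$. Since $i$ is steady, and $j+1$ is steady unless $j=n$, we have $[i]\subseteq C\subseteq[j]$. None of $i,\dots,j$ belongs to $K$, and $\chi_n=(z-1)D_n$ by (3.5). Therefore

$$\chi_l'=\chi_l\quad\text{for }i\le l\le j.\tag{6.4}$$

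By (3.3) and Lemma 3.2, $L_i$ and $L_i'$ are isomorphisms from $R^i$ onto the polynomials of degree less than $i$. Both send $r$ to $N_i$ and $\mathbf 1$ to $D_i$. As $L_i(v)$ is the last coordinate of $\operatorname{adj}(zI-P_i)v$, we have

$$L_i(P_iv)=zL_i(v)-v_i\chi_i.$$

So $L_i$ carries $P_i$ into multiplication by $z$ modulo $\chi_i$. By (6.4), $L'_i$ carries $P_i'$ into the same map. Hence $T\equiv(L_i')^{-1}L_i$ fixes $r$ and $\mathbf 1$ and satisfies $TP_iT^{-1}=P'_i$.

Let $U$ be the block diagonal $n\times n$ matrix with blocks $T$ and $I$, and consider the array $(P'',r)$ with $P''\equiv UPU^{-1}$. Then $P_i''=P_i'$. The matrix $U$ fixes $r$ and $\mathbf 1$ and leaves the coordinates beyond $i$ unchanged. Since $N_{B,y}$ and $D_{B,y}$ are the $y$ coordinates of $\operatorname{adj}(zI-P_B)r$ and $\operatorname{adj}(zI-P_B)\mathbf 1$, it follows that

$$(\chi''_B,N''_{B,y},D''_{B,y})=(\chi_B,N_{B,y},D_{B,y})\quad\text{for }B\supseteq[i]\text{ and }y\in B\setminus[i].\tag{6.5}$$

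Thus $(P'',r)$ and $(P',r)$ have the same $i$th section and, by (6.4) and (6.5), the same $N_l,D_l,\chi_l$ for $i\le l\le j$. They then have the same $\psi_l$ and $t_l$ for $i\le l<j$. By Lemma 4.1(a) their $j$th sections agree. Since $\chi_j''=\chi_j'$, equation (3.5) and Lemma 3.2 show that $P''_j=P'_j$. Hence $f'_{C,x}=f''_{C,x}$, and (6.5) gives (6.3).

The bound on the number of projects follows from Theorem 4.2, (5.1) and (6.1). Under the last hypothesis of the theorem $K\subseteq\{1\}$, and the bound equals 1. □
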